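# OPTIMAL STABILITY OF ROBUST REGRESSION AND INSTRUMENTAL VARIABLES UNDER SHIFTS OF THE RESPONSE

Claude

*Autonomous unpublished manuscript*

Running head: Stable instrumental variables

**Abstract.** Fix a design and $q$ linearly independent groups of instruments (in ordinary regression, the $n$ observations). For estimators that tolerate the failure of any $m$ of the $q$ orthogonality conditions, we find all attainable ellipsoidal bounds on the effect of a shift of the response. We also find all attainable bounds on the covariance matrix under spherical normal noise with an arbitrary mean. They are exactly the bounds that two-stage least squares obey whichever $2m$ groups are discarded. Each is attained by a regression- and scale-equivariant estimator minimizing a strongly convex function.

In regression with a design in general position, this estimator can also have the highest breakdown point. If $m$ rows of such a design may be replaced, $2m$ becomes $3m$, so that no uniform bound on the sensitivity exists for $m\ge n/3$. On clean data the estimator equals the classical one with probability tending to one in two settings. The first is regression with i.i.d. continuous symmetric errors of finite variance, $o(n)$ regressors and $m$ of order $n$. The second is instrumental variables under the classical moment conditions, with a growing number of growing blocks.

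*Key words and phrases:* Robustness, instrumental variables, breakdown point, shift sensitivity, subsample sensitivity, Gauss–Markov theorem.

## INTRODUCTION OF THE FRAMEWORK

Vectors are columns, a prime denotes transposition and $\|\cdot\|$ is the Euclidean norm. We write $A\preceq B$ if $B-A$ is positive semidefinite, and $\|\delta\|_\Gamma^2=\delta'\Gamma\delta$. Consider the model

$$Y=X\beta^0+e \tag{1}$$

with an $n\times p$ design matrix $X$. The instruments form $q$ groups. These span subspaces $\mathcal Z_1,\dots,\mathcal Z_q$ of $R^n$, whose sum is assumed to be direct. The $j$-th *orthogonality condition* says that $e$ is, up to noise, orthogonal to $\mathcal Z_j$. Some conditions may fail, and we do not know which. There are three main cases.

**(R)** *Regression.* Here $q=n$ and $\mathcal Z_j$ is the $j$-th coordinate axis. A failure is an outlier.

**(B)** *Instrumental variables with contaminated observations.* The observations are divided into $q$ blocks. The space $\mathcal Z_j$ is spanned by the columns of the matrix of instruments, with all rows outside block $j$ set to zero. A failure is a contaminated block.

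**(I)** *Invalid instruments.* The space $\mathcal Z_j$ is spanned by the $j$-th column of a matrix of instruments of full column rank.

For $S\subset\{1,\dots,q\}$ let $\Pi_S$ be the orthogonal projector onto $\mathcal Z_S=\sum_{j\in S}\mathcal Z_j$, and put $M_S=X'\Pi_SX$. If $M_S$ is regular, the two-stage least squares estimator based on $S$ is $\hat\beta_S=M_S^{-1}X'\Pi_SY$. For fixed $X$ and instruments, and $\operatorname{cov}Y=\sigma^2I$, its covariance matrix is $\sigma^2M_S^{-1}$. Define

$$Q_k(r)=\min_{\#S=q-k}\|\Pi_Sr\|^2,\qquad \mathcal E_k=\bigcup_{\#S=q-k}\mathcal Z_S^\perp,\qquad \lambda_k=\min_{\|\delta\|=1}Q_k(X\delta). \tag{2}$$

Thus $\mathcal E_k$ consists of the vectors violating at most $k$ conditions, and $\sqrt{Q_k}$ is the distance from $\mathcal E_k$. In case (R), $Q_k$ is the criterion of the Least Trimmed Squares.

Intersecting two index sets shows that $\mathcal E_k+\mathcal E_k\subset\mathcal E_{2k}$. Conversely, any $S$ of size $q-2k$ equals $H\cap\tilde H$ for two sets of size $q-k$. The sum being direct, $\mathcal Z_S=\mathcal Z_H\cap\mathcal Z_{\tilde H}$, and so $\mathcal Z_S^\perp=\mathcal Z_H^\perp+\mathcal Z_{\tilde H}^\perp$. Hence, for $2k\le q$,

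$$\mathcal E_{2k}=\mathcal E_k+\mathcal E_k,\qquad \sqrt{Q_{2k}(r-\tilde r)}\le\sqrt{Q_k(r)}+\sqrt{Q_k(\tilde r)}. \tag{3}$$

Unless we say otherwise, $X$ and the instruments are fixed, $2m<q$, and an estimator is a Borel function of $Y$. Fix $\sigma>0$ and let $\xi\sim N(0,I_n)$.

**Definition 1** *An estimator $T$ is $m$-resistant if the family of random vectors*

$$T(Xb+e+\sigma\xi)-b,\qquad b\in R^p,\ e\in\mathcal E_m,$$

*is bounded in probability. For an estimator of $c'\beta^0$, we subtract $c'b$ instead of $b$.*

**Remark 1** This is a weak requirement. Any regression-equivariant $T$ with $\sup_{e\in\mathcal E_m}\|T(Y+e)\|<\infty$ for almost all $Y$ satisfies it. In case (R) it therefore covers all regression-equivariant estimators that $m$ outliers cannot break down.

## RECALLING THE INSTABILITY OF ROBUST ESTIMATORS

Hettmansperger and Sheather (1992) reported that one slightly miscopied value changed a Least Median of Squares fit completely. Their example depended on the algorithm, but the phenomenon is real, see Ellis (1998) and Víšek (2000). Stefanski (1991) showed that high breakdown forces the exact fit property, which can ruin finite-sample efficiency.

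Positive results concern mainly the behaviour at or near a model, see Davies (1993) and Gervini and Yohai (2002). Oldford (1983) had already warned that high breakdown alone is an inadequate goal, since an estimator that is essentially least squares can have it.

Víšek (2009) advocated weights decreasing smoothly with the ranks of the squared residuals as the remedy for sensitivity to small shifts and to deletions. He carried the idea over to instrumental variables. His proof of consistency assumes, among other things, independent instruments and a unique root of a population equation, see also Víšek (2017). For other robust instrumental methods see Rohatgi and Syrgkanis (2021) and Klooster and Zhelonkin (2024), and for invalid instruments Kang et al. (2016).

As far as we know, the underlying question has remained open: *how stable can a resistant estimator be?* Theorem 1 answers it for shifts of the response, exactly and for every design.

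Our main tool is Lipschitz extension, due to Kirszbraun (1934) and, for real functions, McShane (1934). Definition 2 is a dual form of the explicit extension of Azagra, Le Gruyer and Mudarra (2021), see also Bauschke and Wang (2010). Cohen et al. (2022) used Lipschitz extensions to obtain stable decoders in nonlinear approximation and compressed sensing. Schmid and Schossmaier (2001) gave a Lipschitz fault-tolerant rule for intersecting intervals. The passage from $m$ to $2m$ is familiar from error correction, see Candès and Tao (2005).

## WHY SMOOTH WEIGHTS DO NOT SUFFICE

The Least Weighted Squares minimize $\sum_i w_ir_{(i)}^2(b)$, where $r_{(i)}^2$ are the ordered squared residuals and $w_1\ge\dots\ge w_n\ge0$. Take the location model with $n=2k\ge4$ and any nonconstant weights with $w_{k+1}>0$. Put $k$ observations at $1$ and $k$ at $-1$.

With $A=\sum_{i\le k}w_i$ and $B=\sum_{i>k}w_i$, the criterion is $A(1-|b|)^2+B(1+|b|)^2$. It has two minimizers $\pm b^*$, where $b^*=(A-B)/(A+B)\in(0,1)$.

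Now move one observation from $1$ to $1+\tau$, with $\tau$ small. Its weights in the two local fits are $(w_k,w_n)$ for $\tau>0$ and $(w_1,w_{k+1})$ for $\tau<0$. For at least one sign of $\tau$ these two weights differ, and their sum is less than $A+B$. Each local minimum value is quadratic in $\tau$, with leading coefficient $w-w^2/(A+B)$, where $w$ is the weight concerned. The two coefficients therefore differ, and arbitrarily small shifts break the tie. The mirror shifts break it the other way.

So the estimate jumps by $2b^*$, however smooth the weights are. We shall therefore replace the choice between competing fits by a convex problem.

## STABLE INSTRUMENTAL VARIABLES

The estimator is tuned by a matrix $\Gamma$.

**C1** *$\Gamma$ is positive definite and $\Gamma\preceq M_S$ whenever $\#S=q-2m$. The latter means that $\|\delta\|_\Gamma^2\le Q_{2m}(X\delta)$ for all $\delta$.*

We want the estimator to follow a classical one on unsuspicious data. Let $\Pi_0$ be the orthogonal projector onto the instruments of that classical estimator, so that

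$$\hat\beta^{(IV)}=M_0^{-1}X'\Pi_0Y,\qquad M_0=X'\Pi_0X.$$

In case (R), $\Pi_0=I$ and this is the Ordinary Least Squares. In cases (B) and (I), $\Pi_0$ projects onto the columns of the original matrix of instruments. If $\Gamma\preceq M_0$, put

$$\mathcal A=\Big\{e:\ X'\Pi_0e=0,\ \ Q_m(e-X\delta)\ge\max\{\|\delta\|_\Gamma^2,\ Q_m(e)/q\}\ \text{ for all }\delta\Big\}. \tag{4}$$

Otherwise put $\mathcal A=\emptyset$. Let $\mathcal E=\mathcal E_m\cup\mathcal A$. The term $Q_m(e)/q$ is needed only in Theorem 2.

**Definition 2** *Under* **C1**, *let $(\hat\beta,\hat v)$ minimize over $R^p\times R^n$ the function*

$$F_Y(\beta,v)=2\|Y-v\|^2+\sup_{b\in R^p,\ e\in\mathcal E}\Big\{\|\beta-b\|_\Gamma^2-\|v-Xb-e\|^2\Big\}. \tag{5}$$

*Then $\hat\beta=\hat\beta^{(SIV)}$ is called the Stable Instrumental Variables estimator.*

Our *default choice* is $\Gamma=\lambda_{2m}I$. If $\lambda_{2m}=0$, no matrix satisfies **C1**, and the default estimate is a minimizer of $Q_m(Y-Xb)$.

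**Lemma 1** *Under* **C1** *the minimizer of (5) exists and is unique. The estimator $\hat\beta$ is regression- and scale-equivariant. If $Y=Xb+e$ with $e\in\mathcal E$, the minimizer is $(b,Y)$. For any two responses, with $\Delta$ denoting differences,*

$$\|\Delta\hat\beta\|_\Gamma^2+\|\Delta\hat v-\Delta Y\|^2\le\|\Delta Y\|^2. \tag{6}$$

*Finally,*

$$\|\hat\beta-b\|_\Gamma^2\le Q_m(Y-Xb)\qquad\text{for all }Y\text{ and }b. \tag{7}$$

**Proof:** We first show that

$$\|\delta\|_\Gamma\le\|X\delta+e-\tilde e\|\qquad\text{for all }\delta\in R^p,\ e,\tilde e\in\mathcal E. \tag{8}$$

Write $u=X\delta+e-\tilde e$.

- If $e,\tilde e\in\mathcal E_m$, then $\|u\|^2\ge Q_{2m}(X\delta)$ by (3), and **C1** applies.
- If $e\in\mathcal A$ and $\tilde e\in\mathcal E_m$, then $\|u\|^2\ge Q_m(e+X\delta)$, and (4) applies. The reverse case follows by changing signs.
- If $e,\tilde e\in\mathcal A$, the projection of $u$ onto the columns of $\Pi_0X$ is $\Pi_0X\delta$. Hence $\|u\|^2\ge\delta'M_0\delta\ge\|\delta\|_\Gamma^2$.

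By (8), the supremum in (5) is zero at every point $(\beta,v)=(b_0,Xb_0+e_0)$ with $e_0\in\mathcal E$. Further, $F_Y(\beta,v)-\|\beta\|_\Gamma^2-\|v\|^2$ is a supremum of affine functions. So $F_Y$ is lower semicontinuous, strongly convex and somewhere finite. It has a unique minimizer, and

$$F_Y(\beta,v)\ge F_Y(\hat\beta,\hat v)+\|\beta-\hat\beta\|_\Gamma^2+\|v-\hat v\|^2.$$

Apply this inequality to two responses, each time at the minimizer belonging to the other, and add. The result is

$$\|\Delta\hat\beta\|_\Gamma^2+\|\Delta\hat v\|^2\le2(\Delta Y)'\Delta\hat v,$$

which is (6).

If $Y=Xb_0+e_0$ with $e_0\in\mathcal E$, then $F_Y(b_0,Y)=0$. Keeping only the term $(b_0,e_0)$ of the supremum gives $F_Y(\beta,v)\ge\|Y-v\|^2+\|\beta-b_0\|_\Gamma^2$. So $(b_0,Y)$ is the minimizer. Now (7) follows from (6), applied to $Y$ and its nearest point in $Xb+\mathcal E_m$.

The set $\mathcal E$ is closed under multiplication by scalars. Hence $F_{tY+Xa}(t\beta+a,tv+Xa)=t^2F_Y(\beta,v)$ for $t\ne0$, which gives the equivariance. □

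**Remark 2** Replacing $(X,\Gamma)$ by $(XA,A'\Gamma A)$, with $A$ regular, replaces $\hat\beta$ by $A^{-1}\hat\beta$. So the estimator is also affine equivariant if $\Gamma$ is the unique matrix of largest determinant satisfying **C1**. The default choice is not affine equivariant.

## OPTIMALITY OF THE STABLE INSTRUMENTAL VARIABLES

The lower bound needs neither equivariance nor smoothness.

**Lemma 2** *Let $t$ be an $m$-resistant estimator of $c'\beta^0$. Suppose that $\operatorname{var}t(\mu+\sigma\xi)\le\sigma^2L^2$ for all $\mu\in XR^p+\mathcal E_{2m}$. Then $|c'\delta|\le L\sqrt{Q_{2m}(X\delta)}$ for all $\delta$.*

**Proof:** The plan is to join two exact fits by a short segment, along which the variance limits the speed of the mean.

Put $g(\mu)=\mathbb E\,t(\mu+\sigma\xi)$. By resistance there is $K$ such that, at every mean $Xb+e$ with $e\in\mathcal E_m$, the event $|t-c'b|\le K$ has probability above $1/2$. By Chebyshev's inequality, $|t-g|\le2\sigma L$ has probability at least $3/4$. The two events meet, so

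$$|g(Xb+e)-c'b|\le K+2\sigma L. \tag{9}$$

By (3) there are $e,\tilde e\in\mathcal E_m$ such that $\mu=e$ and $\tilde\mu=X\delta+\tilde e$ satisfy

$$\|\tilde\mu-\mu\|^2=Q_{2m}(X\delta). \tag{10}$$

The segment joining these points lies in $XR^p+\mathcal E_{2m}$. For two of its points $\nu$ and $\nu+h$, the difference $g(\nu+h)-g(\nu)$ is the covariance, at the mean $\nu$, of $t$ and the likelihood ratio. The Cauchy–Schwarz inequality gives the bound of Chapman and Robbins (1951),

$$|g(\nu+h)-g(\nu)|\le\sigma L\big(\exp(\|h\|^2/\sigma^2)-1\big)^{1/2}.$$

Cut the segment into $N$ equal parts, add these bounds and let $N\to\infty$. We obtain $|g(\tilde\mu)-g(\mu)|\le L\|\tilde\mu-\mu\|$. Together with (9),

$$|c'\delta|\le L\sqrt{Q_{2m}(X\delta)}+2K+4\sigma L.$$

Replace $\delta$ by $s\delta$, divide by $s$ and let $s\to\infty$. □

**Theorem 1** *Fix $X$ and the instruments, let $2m<q$, and let $\Gamma$ be positive definite. The following statements are equivalent.*

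*(i) $\Gamma\preceq M_S$ for every $S$ with $\#S=q-2m$.*

*(ii) Some $m$-resistant estimator satisfies $\|T(Y)-T(\tilde Y)\|_\Gamma\le\|Y-\tilde Y\|$ for all $Y,\tilde Y$.*

*(iii) Some $m$-resistant estimator satisfies $\operatorname{cov}T(\mu+\sigma\xi)\preceq\sigma^2\Gamma^{-1}$ for all $\mu\in R^n$.*

*(iv) Some estimator satisfies $\|T(Xb+e+u)-b\|_\Gamma\le\|u\|$ for all $b\in R^p$, $e\in\mathcal E_m$ and $u\in R^n$.*

*When they hold, $\hat\beta^{(SIV)}$ has all the properties (ii)–(iv), for every $\sigma$.*

**Proof:** Under (i), inequality (7) gives (iv) for $\hat\beta^{(SIV)}$, and hence its resistance. Then (6) gives (ii).

If $T$ satisfies (ii), then $c'T$ has Lipschitz constant $(c'\Gamma^{-1}c)^{1/2}$ for every $c$. By the Gaussian Poincaré inequality, an $L$-Lipschitz function of $\mu+\sigma\xi$ has variance at most $\sigma^2L^2$ (Boucheron et al. (2013), Theorem 3.20). So the same $T$ satisfies (iii).

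Assume (iii) and fix $\delta$. Apply Lemma 2 to $c'T$ with $c=\Gamma\delta$ and $L=\|\delta\|_\Gamma$. It gives $\|\delta\|_\Gamma^2\le Q_{2m}(X\delta)$, which is (i).

Assume (iv), and let $Y$ be the midpoint of the two points in (10). Both $\|T(Y)\|_\Gamma$ and $\|T(Y)-\delta\|_\Gamma$ are at most $\frac12\sqrt{Q_{2m}(X\delta)}$. The triangle inequality gives (i). □

In particular, the smallest Euclidean Lipschitz constant of an $m$-resistant estimator is $\lambda_{2m}^{-1/2}$. The default choice attains it whenever $\lambda_{2m}>0$.

**Remark 3** For $m=0$, Theorem 1 is the classical optimality of least squares and of two-stage least squares. In the location model it shows that the mean trimmed by $m$ observations on each side is optimal, with the constant $(n-2m)^{-1/2}$.

The arbitrary means in (iii) have two interpretations. First, $\mu$ may be the data at hand and $\sigma\xi$ a recording error. Second, for correlated, jointly normal regressors and errors, the conditional mean of $Y$ given the regressors and instruments need not lie in $XR^p$. By Lemma 2, nothing is gained by restricting (iii) to means with at most $2m$ failures.

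**Remark 4** Regression with a known positive definite error covariance $\sigma^2\Omega$, as for panel data, is included. Multiply (1) by $\Omega^{-1/2}$ and let $\mathcal Z_j$ be spanned by the $j$-th column of $\Omega^{1/2}$. A failure is then an outlier in the original data, and $M_S=X_S'\Omega_{SS}^{-1}X_S$, where the subscripts select the observations in $S$.

For a single coefficient there is a closed formula. Fix $c\ne0$ and, when $\lambda_k>0$, put

$$\ell_k^2=\max_{\#S=q-k}c'M_S^{-1}c.$$

This $\ell_k$ is the least constant such that $|c'\delta|\le\ell_k\sqrt{Q_k(X\delta)}$ for all $\delta$. For $L\ge\ell_{2k}$ define

$$U(k,L)=\inf_b\big\{c'b+L\sqrt{Q_k(Y-Xb)}\big\},\qquad W(k,L)=\sup_b\big\{c'b-L\sqrt{Q_k(Y-Xb)}\big\}.$$

By (3), every term of the supremum is at most every term of the infimum. Hence, for all $b$,

$$c'b-L\sqrt{Q_k(Y-Xb)}\le W(k,L)\le U(k,L)\le c'b+L\sqrt{Q_k(Y-Xb)}. \tag{11}$$

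Both $U$ and $W$ are $L$-Lipschitz in $Y$.

Put $J_H=\|\Pi_H(Y-X\hat\beta_H)\|^2$. Then $\|\Pi_H(Y-Xb)\|^2=J_H+\|b-\hat\beta_H\|_{M_H}^2$, and minimizing over $b$ gives

$$U(k,L)=\min_{\#H=q-k}\Big\{c'\hat\beta_H+\sqrt{(L^2-c'M_H^{-1}c)J_H}\Big\}. \tag{12}$$

For $W$, take the maximum and subtract the root.

**Corollary 1** *If $\lambda_{2m}>0$, then, over all $m$-resistant estimators $t$ of $c'\beta^0$,*

$$\min_t\ \sup_{\mu\in R^n}\operatorname{var}t(\mu+\sigma\xi)=\sigma^2\max_{\#S=q-2m}c'M_S^{-1}c.$$

*The minimum is attained by $\frac12\{U(m,\ell_{2m})+W(m,\ell_{2m})\}$.*

**Proof:** Lemma 2 gives the lower bound. The stated estimator is resistant by (11), and the Poincaré inequality bounds its variance. □

## LEVERAGE POINTS AND THE LIMIT OF ONE THIRD

Now the design may be contaminated too, and we write $\lambda_k(X)$. We say that $X$ is *in general position* if any $p$ of its rows are linearly independent. In case (R) we put $\lambda_k(X)=0$ for $k>n-p$.

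**Theorem 2** *Consider case (R). Let $X$ be in general position and $m\le(n-p)/2$. Let $\hat\beta^{(SIV)}$ use the default choice, computed from the observed design.*

*(a) For every $Y$, the estimate stays bounded when any $m$ rows of $(X,Y)$ are replaced arbitrarily.*

*(b) Let an estimator be $m$-resistant at every design in general position. Consider the supremum of its Lipschitz constant in $Y$ over those designs in general position that differ from $X$ in at most $m$ rows. This supremum is at least $\lambda_{3m}(X)^{-1/2}$, with equality for $\hat\beta^{(SIV)}$. In particular, it is infinite for every such estimator if $3m>n-p$.*

For $m=\lfloor(n-p)/2\rfloor$, part (a) gives the highest breakdown point that a regression-equivariant estimator can have (Rousseeuw and Leroy (1987), Chapter 3).

**Proof:** (a) The difficulty is that contamination may make $\Gamma$ arbitrarily small. We show that distant fits then play no role in (5).

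Let $(X^*,Y^*)$ be the contaminated data and $H_0$ a set of $n-m$ untouched rows. Put $\lambda=\lambda_{2m}(X)>0$, $\lambda^*=\lambda_{2m}(X^*)$ and $D=\|Y\|$. Let $z_0$ vanish on $H_0$ and equal $Y^*$ elsewhere. Then $z_0\in\mathcal E_m$ and $\|Y^*-z_0\|\le D$. For any $b$ and $r$,

$$\sqrt\lambda\,\|b\|\le\sqrt{Q_m(r)}+\|X^*b+r-z_0\|. \tag{13}$$

To see this, restrict all vectors to $n-2m$ rows common to $H_0$ and a set attaining $Q_m(r)$.

If $\lambda^*=0$, the residual $r=Y^*-X^*\hat\beta$ has $Q_m(r)\le Q_m(Y^*)\le D^2$. Then (13) gives $\|\hat\beta\|\le2D/\sqrt\lambda$.

Let $\lambda^*>0$. For $z=X^*b+e$ with $e\in\mathcal E$, put $\zeta=\|z-z_0\|$. We have $Q_m(e)\le nQ_m(z)\le n\zeta^2$, by (4) if $e\in\mathcal A$ and trivially if $e\in\mathcal E_m$. So (13) gives

$$\|b\|\le K\zeta,\qquad K=(1+\sqrt n)/\sqrt\lambda.$$

For the response $z_0$, the minimizer of (5) is $(0,z_0)$. Hence (6) yields $\sqrt{\lambda^*}\|\hat\beta\|\le D$ and $\|\hat v-z_0\|\le2D$. If $\sqrt{\lambda^*}\ge1/(2K)$, it follows that $\|\hat\beta\|\le2KD$.

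Otherwise $\sqrt{\lambda^*}\|b\|\le\zeta/2$. Take $v=\hat v$ and any $\beta$ with $\sqrt{\lambda^*}\|\beta\|\le D$. In the supremum in (5), the term $(b,e)$ minus the term $(0,z_0)$ equals

$$\lambda^*\|b\|^2-2\lambda^*\beta'b-\zeta^2+2(\hat v-z_0)'(z-z_0)\le5D\zeta-\tfrac34\zeta^2.$$

This is negative for $\zeta>7D$. For such $\beta$, the supremum may thus be restricted to the ball $\|b\|\le7KD$.

Projecting $\hat\beta$ onto this ball increases neither its norm nor its distance from any point of the ball. It therefore does not increase (5). By uniqueness, $\|\hat\beta\|\le7KD$.

(b) By Theorem 1 it suffices to prove that $\inf\lambda_{2m}(X^*)=\lambda_{3m}(X)$ over the designs in question. Any $n-2m$ rows include at least $n-3m$ untouched ones, so $\lambda_{2m}(X^*)\ge\lambda_{3m}(X)$.

If $3m\le n-p$, take a set $S$ of $n-3m$ rows attaining $\lambda_{3m}(X)$. Let $m$ rows outside $S$ tend to zero, keeping general position. These rows together with $S$ give the reverse inequality in the limit.

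If $3m>n-p$, let any $m$ rows tend to zero in this way. Some set of $n-2m$ rows contains fewer than $p$ of the other rows, so $\lambda_{2m}(X^*)\to0$. □

## CONSISTENCY AND EFFICIENCY

We now show, in two settings, that optimal stability costs no asymptotic efficiency on clean data.

**C2** *Case (R) holds with nonrandom designs, $p/n\to0$ and $\epsilon n\le m<n/2$ for a fixed $\epsilon>0$. The errors are i.i.d. with a fixed continuous distribution, symmetric about zero, of finite variance $\sigma^2$.*

**Theorem 3** *Under* **C1** *and* **C2**, *$\hat\beta^{(SIV)}$ equals the Ordinary Least Squares estimate with probability tending to one.*

**Proof:** Here $\Gamma\preceq X'X=M_0$. By Lemma 3 of the Appendix and **C1**, the vector of least squares residuals belongs to $\mathcal A$ with probability tending to one. Apply Lemma 1. □

**Remark 5** No bound on the leverages is assumed. Leverage points that obey the model are thus fully used, which is one of the aims of implicit weighting in Víšek (2009). The theorem concerns probabilities, so it does not conflict with the finite-sample examples of Stefanski (1991).

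**C3** *The vectors $(X_i,Z_i,e_i)$ of regressors, instruments and errors are i.i.d. and of fixed dimension. The matrix $\mathbb EZ_1Z_1'$ is finite and positive definite, and $\mathbb EZ_1X_1'$ is finite and of rank $p$. Moreover, $\mathbb EZ_1e_1=0$ and $0<\mathbb E\|Z_1\|^2e_1^2<\infty$.*

Heteroscedastic and skewed errors are allowed. The blocking argument in part (a) below is that of the median of means, see Lugosi and Mendelson (2019).

**Theorem 4** *Assume* **C3**. *Consider case (B) with $q$ prescribed blocks whose sizes differ by at most one. Let $q$ be a multiple of 8, let $m=q/4$, and use the default choice.*

*(a) There are constants $k_0$ and $C$, depending only on the distribution, with the following property. If $n\ge k_0q$, then with probability at least $1-\exp(-q/128)$, simultaneously for all replacements of the responses, regressors and instruments in at most $q/8$ blocks,*

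$$\|\hat\beta^{(SIV)}-\beta^0\|\le C\sqrt{q/n},$$

*and the Lipschitz constant in $Y$ is at most $C/\sqrt n$.*

*(b) If $q\to\infty$ and $q/n\to0$, then on uncontaminated data $P(\hat\beta^{(SIV)}=\hat\beta^{(IV)})\to1$.*

**Proof:** Put $\kappa=n/q$. With sums over block $j$ and Moore–Penrose inverses, define

$$A_j=\frac1\kappa\sum Z_iZ_i',\qquad \eta_j=A_j^{-1/2}\frac1{\sqrt\kappa}\sum Z_ie_i,\qquad G_j=A_j^{-1/2}\frac1\kappa\sum Z_iX_i'.$$

Then

$$\|\Pi_S(e-X\delta)\|^2=\sum_{j\in S}\|\eta_j-\sqrt\kappa\,G_j\delta\|^2,\qquad M_S=\kappa\sum_{j\in S}G_j'G_j. \tag{14}$$

As $\kappa\to\infty$, the pair $(\eta_j,G_j)$ converges in distribution to $(\eta,G)$. Here $\eta$ is centred normal with a nonzero covariance matrix, and $G$ is a constant matrix of rank $p$. Let $2g$ be the smallest singular value of $G$.

(a) Call a block good if $\|\eta_j\|\le K$ and $G_j'G_j\succeq g^2I$. For suitable $K$ and $k_0$, each block is good with probability at least $15/16$ when $\kappa\ge k_0$. By Hoeffding's inequality, with probability at least $1-\exp(-q/128)$ at most $q/8$ blocks are not good.

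After the replacement, at least $3q/4=q-m$ blocks are then good and untouched. Any $q-2m$ blocks include at least $q/4$ of them. By (14), the contaminated data satisfy

$$Q_m(Y^*-X^*\beta^0)\le K^2q,\qquad \lambda_{2m}\ge ng^2/4.$$

Now use (7) and (6).

(b) By Lemma 4 of the Appendix, with probability tending to one $\Gamma\preceq M_0$ and $Y-X\hat\beta^{(IV)}\in\mathcal A$. Apply Lemma 1. □

## SUBSAMPLE SENSITIVITY

It remains to treat the deletion of an observation. We do so for one coefficient, at the cost of a larger Lipschitz constant. The Least Weighted Squares average the criteria $Q_k$ over $k$ and then minimize. We solve the problem for each $k$ first and average afterwards. Averaging over thresholds was also used to obtain stability by Brown, Hopkins and Smith (2023).

Fix an integer $d\ge1$. For $m\le k\le m+d+1$ put $L_k=\ell_{3(m+d+1)-k}$, so that $L_k\ge\ell_{2k}$. With $U_k=U(k,L_k)$ and $W_k=W(k,L_k)$, define

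$$t_c=\frac1{2d}\sum_{k=m+1}^{m+d}(U_k+W_k).$$

**Theorem 5** *Consider case (R) or (B). Let $2m+3d+3<q$ and $\lambda_{2m+3d+3}>0$, and put $L=\ell_{2m+3d+3}$. Then $t_c$ is $m$-resistant, $L$-Lipschitz in $Y$, and continuous in $(X,Y)$. If one observation or one block is deleted or changed arbitrarily, and the $L_k$ are recomputed, then $t_c$ changes by at most*

$$\frac Ld\,\min_b\sqrt{Q_m(Y-Xb)}. \tag{15}$$

In case (R), if $d$ and $\lambda_{2m+3d+3}$ are of order $n$, then (15) is of order $1/n$ times the trimmed residual scale $\min_b\sqrt{Q_m(Y-Xb)/n}$. This holds for every response vector, including those with two competing fits.

**Proof:** The functions $\rho_k(b)=L_k\sqrt{Q_k(Y-Xb)}$ are nonincreasing in $k$. Together with (11), this gives

$$W_m\le\dots\le W_{m+d+1}\le U_{m+d+1}\le\dots\le U_m. \tag{16}$$

Hence $|t_c-c'b|\le\rho_m(b)$ for all $b$, which gives resistance. The Lipschitz bound follows from $L_k\le L$, and the continuity from (12).

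Mark the altered data by a tilde. In cases (R) and (B), $Q_k$ is the sum of the contributions of the blocks with the $k$ largest omitted. Changing or deleting one contribution therefore gives $Q_{k+1}\le\tilde Q_k\le Q_{k-1}$.

Applied to $X\delta$, this yields $\ell_{k-1}\le\tilde\ell_k\le\ell_{k+1}$, and so $L_{k+1}\le\tilde L_k\le L_{k-1}$. Applied also to the residuals, it yields $\rho_{k+1}\le\tilde\rho_k\le\rho_{k-1}$ for $m+1\le k\le m+d$. Consequently,

$$U_{k+1}\le\tilde U_k\le U_{k-1},\qquad W_{k-1}\le\tilde W_k\le W_{k+1}.$$

The sums telescope:

$$U_{m+d+1}-U_{m+1}+W_m-W_{m+d}\ \le\ 2d(\tilde t_c-t_c)\ \le\ U_m-U_{m+d}+W_{m+d+1}-W_{m+1}.$$

By (16) and (11), $2d\,|\tilde t_c-t_c|\le U_m-W_m\le2\min_b\rho_m(b)$. □

## CONCLUDING REMARKS

High breakdown does not force jumps in the response at any design with $\lambda_{2m}>0$. What it forces is the sensitivity of the classical estimator deprived of $2m$ groups, or of $3m$ observations when the regression design can be contaminated.

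The results have the following limits.

- The exact optimality concerns shifts of the response. We do not claim that (15) is optimal.
- The variance in Theorem 1 is a worst case over means that include up to $2m$ failures. We have not determined the smallest variance over means with at most $m$ failures.
- The error bound (7) does not vanish as the actual number of failures decreases.
- The estimator of Theorem 4 depends on the division into blocks, and the tolerated fraction of observations depends on the distribution.
- Although (5) is convex, evaluating it is a combinatorial problem, and (12) involves $\binom qk$ classical fits. We give no fast algorithm.

## APPENDIX

The two lemmas below verify the inequalities in (4) for the classical residuals $\hat e=Y-X\hat\beta^{(IV)}$.

**Lemma 3** *Under* **C1** *and* **C2**, *$Q_m(\hat e)=O_P(q)$, and there is $\gamma>0$ such that, with probability tending to one,*

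$$Q_m(\hat e-X\delta)\ge Q_{2m}(X\delta)+\gamma q\qquad\text{for all }\delta. \tag{17}$$

**Proof:** Recall that $q=n$. The first claim follows from $\|\hat e\|\le\|e\|$. For every $t\ge0$,

$$Q_k(r)\ge\sum_i\min\{r_i^2,t\}-kt, \tag{18}$$

with equality when $t$ is the $(n-k)$-th smallest $r_i^2$. Write $a=X\delta$, and let $s$ be the $(n-2m)$-th smallest $|a_i|$. Then

$$Q_{2m}(a)=\sum_i\min\{a_i^2,s^2\}-2ms^2.$$

Put $K=8\sigma/\epsilon$.

*Step 1: $s\ge K$.* With probability tending to one, $\sum|\hat e_i|\le\sqrt n\|e\|\le2\sigma n$. The function $x\mapsto\min\{x^2,s^2\}$ is $2s$-Lipschitz. So (18) with $t=s^2$ gives

$$Q_m(\hat e-a)\ge Q_{2m}(a)+ms^2-4\sigma ns\ge Q_{2m}(a)+4\sigma Kn.$$

*Step 2: a uniform law.* For fixed $t_0$, uniformly in $\delta$ and $t\le t_0$,

$$\sum_i\min\{(\hat e_i-a_i)^2,t\}=\sum_i\mathbb E\min\{(e_i-a_i)^2,t\}+o_P(n). \tag{19}$$

Indeed, $\mathbb E\|e-\hat e\|^2=p\sigma^2$, so replacing $\hat e$ by $e$ changes the left side by $O_P(\sqrt{np})$.

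The sets $\{(x,v):(v-x'\delta)^2>u\}$ are unions of two half-spaces of $R^{p+1}$. By Sauer's lemma they cut at most $(3n/(p+2))^{2(p+2)}$ subsets from $n\ge p+2$ points. Apply symmetrization, which needs only independence, and the maximal inequality for finitely many Rademacher sums. It follows that the numbers of points $(X_i,e_i)$ in these sets differ from their expectations by $O_P(\sqrt{np\log(n/p)})=o_P(n)$, uniformly. Integrating over $u\in[0,t]$ gives (19).

*Step 3: $s<K$.* Put $\psi(u)=\inf_x\mathbb E\min\{(e_1-x)^2,u\}$. The distribution function of $e_1$ is uniformly continuous, so $\psi(u)/u\to1$ as $u\downarrow0$. Choose $u_0>0$ with $\psi(u_0)\ge3u_0/4$, and put $\theta=u_0/(8K^2)$.

Suppose that $n-2m\le\theta n$. Then $Q_{2m}(a)\le nu_0/8$. On the other hand, (18) and (19) with $t=u_0$ give $Q_m(\hat e-a)\ge nu_0/4-o_P(n)$.

Suppose that $n-2m>\theta n$. Choose $u_1>0$ with $\psi(u_1)\ge(1-\theta/2)u_1$, and take $t=2s^2+2u_1$. The errors are symmetric and $x\mapsto\min\{x,t\}$ is subadditive on $[0,\infty)$, so

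$$\mathbb E\min\{(e_i-a_i)^2,t\}\ge\tfrac12\,\mathbb E\min\{2a_i^2+2e_i^2,t\}\ge\min\{a_i^2,s^2\}+\psi(u_1).$$

By (18) and (19),

$$Q_m(\hat e-a)\ge Q_{2m}(a)+n\psi(u_1)-2mu_1-o_P(n)\ge Q_{2m}(a)+\tfrac12n\theta u_1-o_P(n).$$

In all cases the margin is a fixed positive multiple of $n$, uniformly in $\delta$. □

**Lemma 4** *Under the assumptions of Theorem 4(b), both conclusions of Lemma 3 hold. Moreover, $\lambda_{2m}>0$ and $\Gamma\preceq M_0$ with probability tending to one.*

**Proof:** Under **C3**, $\hat\beta^{(IV)}-\beta^0=O_P(n^{-1/2})$. Hence $\hat\tau=\sqrt\kappa(\hat\beta^{(IV)}-\beta^0)=o_P(1)$. Put $\hat\eta_j=\eta_j-G_j\hat\tau$. The blocks are independent and $q\to\infty$. So the empirical distribution of the pairs $(\eta_j,G_j)$ converges weakly, in probability, to the distribution of $(\eta,G)$. The same then holds for the pairs $(\hat\eta_j,G_j)$.

For a nonnegative random variable $V$, let $I_\alpha(V)$ be the integral of its quantile function over $(0,\alpha)$. For $\alpha<1$, this functional is continuous under convergence in distribution. Given the data, let $J$ be uniform on $\{1,\dots,q\}$ and put

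$$D_n(s,\tau)=I_{3/4}\big(\|s\hat\eta_J-G_J\tau\|^2\big)-I_{1/2}\big(\|G_J\tau\|^2\big).$$

By (14),

$$Q_m(\hat e-X\delta)-Q_{2m}(X\delta)=q\,D_n(1,\sqrt\kappa\,\delta).$$

Both terms of $D_n$ are jointly continuous in $(s,\tau)$ and the underlying distribution. They therefore converge in probability, uniformly on the sphere $s^2+\|\tau\|^2=1$. The limit of $D_n$ is the continuous function

$$D(s,\tau)=I_{3/4}\big(\|s\eta-G\tau\|^2\big)-\tfrac12\|G\tau\|^2.$$

We claim that $D>0$ on the sphere. For $s=0$ it equals $\frac14\|G\tau\|^2$. For $s\ne0$, the variable $\|s\eta-G\tau\|^2$ has a continuous distribution. Its $I_{3/4}$ is thus its integral over an event $\{\eta\in B\}$ of probability $3/4$. The set $B_0=B\cap(-B)$ is symmetric and has probability at least $1/2$. The cross term integrates to zero over it, so

$$I_{3/4}\big(\|s\eta-G\tau\|^2\big)\ge s^2\,\mathbb E\big[\|\eta\|^2;\ \eta\in B_0\big]+\tfrac12\|G\tau\|^2>\tfrac12\|G\tau\|^2.$$

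Let $2\gamma$ be the minimum of $D$ on the sphere. Since $D_n$ is homogeneous of degree two, (17) follows. Also $Q_m(\hat e)=qD_n(1,0)=O_P(q)$.

Finally, $Q_{2m}(X\delta)/n\to\frac12\|G\delta\|^2$ uniformly in unit vectors $\delta$, while $M_0/n\to G'G$, both in probability. As $G$ has rank $p$, the last assertion follows. □
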